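# Limits of Saturating Enumeration in Greedy Algorithms for the Single-Sink Fixed-Charge Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Görtz and Klose gave two 3/2-approximation algorithms for the single-sink fixed-charge transportation problem (SSFCTP). Both guess one supplier and rerun a greedy heuristic. The first waives the supplier's fixed charge, and the second saturates its capacity. This paper determines both worst-case ratios when $k$ suppliers are guessed. Waiving has ratio $(k+2)/(k+1)$. Saturating has ratio $\max\{4/3,(k+2)/(k+1)\}$ and thus, in contrast to the min-knapsack case, gives no approximation scheme. The lower bound persists under every fixed rule that sorts suppliers by their own data, even if the greedy prefix is completed optimally and a constant number of suppliers is then exchanged. Exact ratios are also found for restricted cost structures and for guessing intermediate flows. Finally, matching the solution value of either 3/2-approximation algorithm requires algebraic computation trees of quadratic depth, although the saturating algorithm can be run in near-linear time if the capacities differ by a polynomial factor.

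*Key words:* fixed-charge transportation problem, min-knapsack problem, greedy algorithms, partial enumeration, lower bounds

## 1 Introduction

In the single-sink fixed-charge transportation problem (SSFCTP), a demand $D$ has to be bought from $n$ suppliers. Supplier $j$ has a capacity $0<b_j\le D$, a unit cost $c_j\ge0$ and a fixed charge $f_j\ge0$. The problem reads

$$Z=\min\Big\{z(x):\ \sum_{j=1}^n x_j=D,\ 0\le x_j\le b_j\Big\},\qquad z(x):=\sum_{j:\,x_j>0}(f_j+c_jx_j).$$

The data are real numbers, and instances are assumed feasible. If all $c_j$ vanish, this is the min-knapsack problem (min-KP).

Csirik et al. (1991) proved that a greedy heuristic of Gens and Levner (1979) has ratio 2 for the min-KP, and reduced the ratio to 3/2 by guessing one item. Görtz and Klose (2006) carried both results over to the SSFCTP, where a guess can be used in two ways. One may *waive* the guessed supplier's fixed charge, or one may *saturate* the supplier, that is, set $x_j=b_j$. Both versions have ratio 3/2, and they returned identical solutions on all 260 instances tested. The second never has to reorder the suppliers.

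The SSFCTP also admits fully polynomial approximation schemes (Chauhan et al., 2005; Ng et al., 2008), and Legault et al. (2022) discuss exact methods. The question here is how far the greedy approach reaches. Since Sahni (1975), guessing more items has been the standard way to turn a greedy knapsack heuristic into an approximation scheme. One therefore expects the ratios $2,\frac32,\frac43,\frac54,\dots$ for $k=0,1,2,3,\dots$ guesses. For saturation, the true sequence turns out to be

$$2,\ \tfrac32,\ \tfrac43,\ \tfrac43,\ \tfrac43,\ \dots,$$

and no other fixed sorting rule improves any of its terms. To our knowledge, only the first two terms were known, and only for the usual sorting rule.

Sect. 2 describes the algorithms, and Sect. 3 derives their guarantees. Sect. 4 contains the main result, a matching lower bound for arbitrary fixed sorting rules, and extends the analysis to guesses of intermediate flows. Sect. 5 treats running times, and Sect. 6 summarizes the results.

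## 2 Greedy algorithms with enumeration

Write $C_j=f_j+c_jb_j$ and $e_j=C_j/b_j$. Shipping $x_j$ units from supplier $j$ costs at least $e_jx_j$. A supplier is *free* if $C_j=0$. Otherwise its *fixed-cost share* is $\varphi_j=f_j/C_j$.

For a nonempty set $\Phi\subseteq[0,1]$, let $\mathcal I(\Phi)$ be the class of instances in which all non-free suppliers have their share in $\Phi$. Thus $\mathcal I([0,1])$ is the SSFCTP and $\mathcal I(\{1\})$ is the min-KP. The *worst-case ratio* of a heuristic on a class is the least $\rho\ge1$ such that its solution costs at most $\rho Z$ on every instance of the class.

The Gens–Levner heuristic, called the *scan* below, visits the suppliers by non-decreasing $e_j$. Let $R$ be the remaining demand when $j$ is reached.

- If $b_j<R$, then $j$ is *small*. It is saturated, and $R$ decreases by $b_j$.
- If $b_j\ge R$, then $j$ is *big*. The current flows together with $x_j=R$ are recorded as a trial solution, and the scan continues without $j$.

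The best trial solution is returned.

The *waiving method of depth $k$* first runs the scan. If $k>0$, it then sets $f_i=0$ for each big supplier $i$ in turn, reorders the suppliers, and calls itself with depth $k-1$. The solutions returned by all scans are priced with the original charges. The least cost is denoted by $Z^W_k$.

For saturation it is convenient to allow a finite *menu* $\Theta\subset(0,1]$ of flow levels with $1\in\Theta$. Unless stated otherwise, $\Theta=\{1\}$. The *saturating method of depth $k$* consists of the following steps.

**Step 1:** Run the scan for the current demand $D'$, initially $D$.

**Step 2:** If $k>0$, do the following for every big supplier $i$ and every $\lambda\in\Theta$. Fix $x_i=\min\{\lambda b_i,D'\}$. If this meets the demand, record the solution. Otherwise apply the method of depth $k-1$ to the other suppliers, in unchanged order, with demand $D'-x_i$.

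**Step 3:** Return the best solution found. Its cost is denoted by $Z^S_k$.

For fixed $k\ge1$ and $\Theta$, both methods take $O(n^{k+1})$ time. For $k=1$ and $\Theta=\{1\}$ they are the two algorithms of Görtz and Klose (2006). The next lemma is the estimate behind Lemmas 1 and 2 of that paper, stated so that capacities and shipments may exceed the demand.

**Lemma 1.** *Let the scan be run with demand $D'>0$, and let $0\le x_j\le b_j$ for all $j$ and $\sum_jx_j\ge D'$. Then some big supplier $t$ has $x_t>0$ and a trial solution of cost at most $z(x)+f_tx_t/b_t$.*

*Proof.* The small suppliers have total capacity below $D'$, so $x$ uses a big supplier. Let $t$ be the first one, let $S$ be the set of small suppliers before $t$, and put $R=D'-\sum_{j\in S}b_j$. Since $x$ uses no big supplier before $t$,

$$\sum_je_jx_j=e_t\sum_jx_j+\sum_j(e_j-e_t)x_j\ge e_tD'+\sum_{j\in S}(e_j-e_t)b_j=\sum_{j\in S}C_j+e_tR.$$

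The trial solution of $t$ therefore costs $\sum_{j\in S}C_j+c_tR+f_t\le\sum_je_jx_j+f_t$. The claim follows from $z(x)\ge\sum_je_jx_j+f_t(1-x_t/b_t)$. □

## 3 Worst-case guarantees

### 3.1 Waiving fixed charges

Waiving behaves as the knapsack analogy predicts. The proof follows the pattern of Sahni (1975) and is included for comparison.

**Proposition 1.** *On $\mathcal I(\Phi)$, the waiving method of depth $k$ has worst-case ratio exactly $1+\sup\Phi/(k+1)$.*

*Proof.* Let $x^*$ be optimal and suppose that $E:=Z_k^W-Z>0$. Consider a call in which only suppliers used by $x^*$ have been waived. Apply Lemma 1 to $x^*$ with the current charges $f'_j$, and add the waived charges back. This gives a big supplier $t$ with $E\le f'_tx_t^*/b_t$. In particular, $t$ has not yet been waived.

Following the branch that waives $t$ and repeating, we find $k+1$ distinct suppliers with

$$E\le f_tx_t^*/b_t=\varphi_te_tx_t^*.$$

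Summation yields $(k+1)E\le Z\sup\Phi$.

For tightness, let $0<\varphi\in\Phi$ and $D=k+1$. Take $k+1$ suppliers with $(c,f,b)=(1-\varphi,\varphi,1)$, and one supplier $h$ with share $\varphi$ and $b_h=e_h=1-\eta$, where $\eta>0$ is small. Then $Z\le k+1$.

Only waived suppliers can precede $h$, and their total capacity is at most $k$. Hence every trial solution uses $h$. Feasibility requires all other suppliers as well, so

$$Z_k^W\ge(k+1)\varphi+(1-\eta)^2\varphi+(1-\eta)(1-\varphi)(k+1).$$

The right-hand side tends to $k+1+\varphi$ as $\eta\to0$. □

### 3.2 Saturating suppliers

Three suppliers suffice to show that saturation behaves differently. For small $\eta>0$, let $D=2+\eta$ and

$$\begin{array}{lll}
b_1=1,&b_2=1,&b_3=2,\\
c_1=0,&c_2=1-\eta,&c_3=1,\\
f_1=0,&f_2=1-\eta,&f_3=2.
\end{array}$$

The solution $(1,0,1+\eta)$ costs $3+\eta$. The scan returns $(1,1,\eta)$ at cost $4-\eta$. Only supplier 3 is big, and saturating it costs 4. Hence $Z_k^S=4-\eta$ for every $k$. The optimum loads supplier 3 about halfway, whereas the method loads it either fully or hardly at all.

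The next lemma isolates this source of error. For $0<\theta\le1$, let $\theta^+=\min\{\lambda\in\Theta:\lambda\ge\theta\}$. Let $x^*$ be an optimal solution in which at most one supplier is partly loaded. Such a solution arises from any optimum by refilling its suppliers in order of non-decreasing $c_j$.

**Lemma 2.** *Let $\Theta$ be any menu and suppose that $E:=Z_k^S-Z>0$. There is a supplier $p$ with $\theta:=x_p^*/b_p>0$ such that, with $\Delta:=c_pb_p(\theta^+-\theta)$,*

*(a) $E\le\theta f_p$;*

*(b) if $E>\Delta$, then $x^*$ saturates $k$ suppliers $j\ne p$ with $f_j\ge E-\Delta$.*

*Proof.* We follow one branch of the recursion. Suppose that $t_1,\dots,t_{l-1}$ have been fixed at flows no smaller than in $x^*$, and that some demand remains. The restriction of $x^*$ to the other suppliers covers this demand, so Lemma 1 provides a big supplier $t_l$. Put $\theta_l=x^*_{t_l}/b_{t_l}$ and $\Delta_l=c_{t_l}b_{t_l}(\theta_l^+-\theta_l)$. Adding the cost of the fixed flows to the bound of Lemma 1 gives

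$$E\le\Delta_1+\dots+\Delta_{l-1}+\theta_lf_{t_l}.\tag{1}$$

If $l\le k$, continue with the branch for supplier $t_l$ and level $\theta_l^+$.

Let $p$ be the partly loaded supplier of $x^*$ if it occurs among the $t_l$, and let $p=t_1$ otherwise. Every $\Delta_l$ other than that of $p$ is zero, so (1) implies (a).

If the branch ends because the fixed flows meet the demand, the recorded solution costs at most $Z+\Delta$, and $E\le\Delta$. Otherwise it yields $k+1$ distinct suppliers, and (1) implies (b). □

Define

$$\rho_k(\Phi):=\sup_{\varphi\in\Phi}\ \max\Big\{1+\frac{\varphi}{k+1},\ \frac1{1-\varphi+\varphi^2}\Big\}.\tag{2}$$

The second term is largest at $\varphi=1/2$. Hence $\rho_k([0,1])=\max\{(k+2)/(k+1),\,4/3\}$.

**Proposition 2.** *For $\Theta=\{1\}$, every instance in $\mathcal I(\Phi)$ satisfies $Z^S_k\le\rho_k(\Phi)Z$.*

*Proof.* Put $\gamma=\rho_k(\Phi)-1$ and suppose that $E>0$. Take $p$ from Lemma 2. Since $f_p>0$, we may scale the costs so that $C_p=1$. With $\varphi=\varphi_p$, we then have $E\le\varphi\theta$ and $\Delta=(1-\varphi)(1-\theta)$. Supplier $p$ contributes

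$$w:=\varphi+(1-\varphi)\theta\tag{3}$$

to $Z$. We show that $E\le\gamma Z$.

*Case 1: $E\le\Delta$.* Then $E/Z\le\min\{\varphi\theta/w,\ \Delta/w\}$. The first quotient is non-decreasing in $\theta$, and the second is non-increasing. At $\theta=1-\varphi$ both equal

$$\frac{\varphi(1-\varphi)}{1-\varphi+\varphi^2}=\frac1{1-\varphi+\varphi^2}-1\le\gamma.$$

*Case 2: $E>\Delta$.* Then $\varphi\theta>\Delta$, which means $\theta>1-\varphi$. Each of the $k$ suppliers in Lemma 2(b) satisfies $\gamma C_j\ge f_j/(k+1)\ge(E-\Delta)/(k+1)$. Consequently,

$$E-\gamma Z\le E-\gamma w-\frac{k(E-\Delta)}{k+1}\le\frac{\varphi\theta+k(1-\varphi)(1-\theta)}{k+1}-\gamma w.$$

The right-hand side is affine in $\theta$. At $\theta=1-\varphi$ it equals $\varphi(1-\varphi)-\gamma(1-\varphi+\varphi^2)\le0$. At $\theta=1$ it equals $\varphi/(k+1)-\gamma\le0$. It is thus non-positive on $[1-\varphi,1]$. □

## 4 Lower bounds for arbitrary sorting rules

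One might try to repair the saturating method by a different sorting rule, for example one that discounts the fixed charges of large suppliers. One might also guess small suppliers, complete the solution more carefully, or finish with an exchange step. The following model allows all of this at once.

A *sorting rule* is any strict total order $\prec$ on the supplier types $(c,f,b)$, as in the fixed-priority model of Borodin et al. (2003). It may depend on $D$, but not on $n$ or on which suppliers are present. No continuity, monotonicity or computability is assumed. Suppliers of equal type are ordered arbitrarily.

The *fixed-order scheme* with rule $\prec$, menu $\Theta$ and integer constants $k,r\ge0$ returns the cheapest feasible solution that the following steps can produce.

**Step 1:** Guess at most $k$ suppliers and fix their flows at $x_i=\lambda_ib_i$ with $\lambda_i\in\Theta$. If these flows cover the demand, go to Step 4.

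**Step 2:** Saturate the other suppliers in the order $\prec$, stopping before the first one whose capacity is at least the remaining demand.

**Step 3:** Meet the remaining demand from the unused suppliers in any way that loads at most one of them partly.

**Step 4:** Change the set of suppliers in use by at most $r$ additions and deletions. Recompute all flows by filling the resulting set $J$ in order of non-decreasing $c_j$, with ties broken by $\prec$.

Step 3 includes an optimal completion. Step 4 with an unchanged set never raises the cost. If $\prec$ sorts by $e_j$, the scheme is therefore at least as good as the saturating method of depth $k$. The same holds if the guesses are completed by the plain greedy method or by the adaptive greedy method of Herer et al. (1996).

### 4.1 Guessing saturated suppliers

Fix $0<\varphi\le1$ and put

$$D=1,\qquad a=\frac1{k+3},\qquad s=k+r+1.$$

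Let $g(b,e)$ be the type with capacity $b$, unit cost $(1-\varphi)e$ and fixed charge $\varphi eb$. All capacities below are at most $a$, so the guessed flows never cover the demand.

After Step 3, at most $k+1$ suppliers are partly loaded. This gives the following property.

> (P) Step 4 increases the total flow of any set of suppliers with capacities at most $\delta$ by at most $s\delta$.

The next lemma shows that every sorting rule with a finite ratio must, at some scale, prefer a much smaller supplier that is only slightly cheaper per unit.

**Lemma 3.** *Suppose that a fixed-order scheme, with any menu, has a finite worst-case ratio on $\mathcal I(\{\varphi\})$.*

*(a) If $e>0$ and $0<s\delta<b\le a$, then $g(\delta,0)\prec g(b,e)$.*

*(b) For all $\sigma,\eta\in(0,1)$ there are $0<b\le a$ and $e>0$ with $g(\sigma b,(1-\eta)e)\prec g(b,e)$.*

*Proof.* (a) Suppose not. Take $k+1$ suppliers of type $g(b,e)$ and $\lceil1/\delta\rceil$ of type $g(\delta,0)$. Then $Z=0$. Some supplier of the first type is not guessed. Since $(k+1)a<1$, Step 2 saturates one such supplier. By (P), the free suppliers finally ship at most $1-b+s\delta<1$. Every outcome thus has positive cost, a contradiction.

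For $0<R<1$, *padding to $R$* will mean adding free suppliers of a common capacity $\delta$ and of total capacity $1-R$. The non-free suppliers must then ship at least $R$. We always take $\delta$ so small that, by (a), the free suppliers precede all others. They also have the smallest capacity.

(b) Put $g_i=g(a\sigma^i,(1-\eta)^i)$. If the claim fails, then $g_i\prec g_{i+1}$ for all $i$, and hence $g_0\prec g_i$ for all $i\ge1$.

Take $k+1$ suppliers of type $g_0$ and $\lceil(k+2)\sigma^{-i}\rceil$ of type $g_i$, and pad to $R=(k+2)a$. The suppliers of type $g_i$ have total capacity between $R$ and 1, so $Z\le(1-\eta)^i$.

Since $(k+1)a<R$, Step 2 saturates the first unguessed supplier of type $g_0$. Apply (P) to all suppliers not of this type. It shows that the suppliers of type $g_0$ finally ship at least $a(1-s\sigma^i)$, at a cost of at least 1 per unit. The ratio is therefore unbounded as $i\to\infty$, a contradiction. □

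**Proposition 3.** *For every sorting rule and all $k,r\ge0$, the fixed-order scheme with $\Theta=\{1\}$ has worst-case ratio at least $\rho_k(\Phi)$ on $\mathcal I(\Phi)$. The saturating method of depth $k$ has ratio exactly $\rho_k(\Phi)$.*

*Proof.* The second statement follows from the first and Prop. 2. For the first, it suffices to treat $\Phi=\{\varphi\}$ with $\varphi>0$, and we may assume that the ratio is finite.

Choose $u\in\{0,k\}$, numbers $0<\theta<1$ and $0<\eta\le1-\theta$, and an integer $m>r$. Take $b$ and $e$ from Lemma 3(b) with $\sigma=\theta/m$. The instance consists of

- $u+1$ *main suppliers* of type $g(b,e)$,
- $m$ *decoys* of type $g(\theta b/m,(1-\eta)e)$,
- padding to $R=(u+\theta+\eta)b$.

Note that $R\le(k+1)a<1$. The rule $\prec$ lists the free suppliers first, then the decoys, and then the main suppliers.

From now on, measure flows in units of $b$ and costs in units of $eb$. A main supplier then has $(c,f,b)=(1-\varphi,\varphi,1)$, and the decoys have total capacity $\theta$. With $w$ as in (3), omitting all decoys shows that

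$$Z\le u+w+(1-\varphi)\eta.\tag{4}$$

Every feasible solution uses all main suppliers, because $u+\theta<R$. In Step 4, the free suppliers and decoys in $J$ are filled first, and they cannot cover the demand. Hence all decoys in $J$ receive flow. If $J$ contains at least $m-r$ decoys, the cost is thus at least

$$(u+1)\varphi+(1-\eta)\Big(1-\frac rm\Big)\varphi\theta+(1-\eta)(1-\varphi)(u+\theta).\tag{5}$$

Suppose that at most $u$ main suppliers are guessed. Since $u+\theta<R$, every decoy is then either guessed or saturated in Step 2, and (5) applies.

*First instance: $u=k$ and $\theta=1-\eta$.* At most $k$ main suppliers can be guessed, so (5) applies to every outcome. As $\eta\to0$ and $m\to\infty$, the bounds (4) and (5) tend to $k+1$ and $k+1+\varphi$. The ratio is at least $1+\varphi/(k+1)$. This settles the case $\varphi=1$.

*Second instance: $\varphi<1$, $u=0$ and $\theta=1-\varphi$.* If the main supplier is not guessed, then (5) applies, and it tends to $\varphi+\theta=1$ as $\eta\to0$ and $m\to\infty$.

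If the main supplier is guessed, it ships 1 before Step 4. All other capacities are at most $1/m$. By (P), it still ships at least $1-s/m$ afterwards, at a cost of at least $1-s/m$.

In both cases the lower bound on the cost tends to 1, whereas (4) tends to $w=1-\varphi+\varphi^2$. This gives the second term in (2). □

Table 1 evaluates Props. 1 and 3. In its first three rows all non-free suppliers have the same quotient $f_j/(c_jb_j)$, equal to 0.3, 0.6 and 1. These are the values that Görtz and Klose (2006) prescribe for the corresponding quotient of averages in their experiments.

**Table 1.** Exact worst-case ratios, rounded to three decimals

| $\Phi$ | Scan | Waiving, $k=1$ | Waiving, $k=3$ | Saturating, $k=1$ | Saturating, $k=3$ | Saturating, $k\to\infty$ |
|---|---|---|---|---|---|---|
| $\{3/13\}$ | 1.231 | 1.115 | 1.058 | 1.216 | 1.216 | 1.216 |
| $\{3/8\}$ | 1.375 | 1.188 | 1.094 | 1.306 | 1.306 | 1.306 |
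| $\{1/2\}$ | 1.500 | 1.250 | 1.125 | 1.333 | 1.333 | 1.333 |
| $\{1\}$ | 2.000 | 1.500 | 1.250 | 1.500 | 1.250 | 1.000 |
| $[0,1]$ | 2.000 | 1.500 | 1.250 | 1.500 | 1.333 | 1.333 |

For a common share $0<\varphi<1$, the second term in (2) attains the maximum exactly when $k\ge\varphi^2/(1-\varphi)$. If $\varphi<(\sqrt5-1)/2$, the two published 3/2-approximation algorithms therefore have different worst-case ratios on $\mathcal I(\{\varphi\})$. On this class, no fixed number of further guesses improves the ratio of the saturating one.

### 4.2 Guessing intermediate flows

A larger menu lowers the barrier of 4/3, but no finite menu removes it. Define

$$\alpha(\Theta):=\inf_{\theta\in(0,1)\setminus\Theta}\Big(\frac1\theta+\frac{\theta}{\theta^+-\theta}\Big).$$

This number is finite, and $\alpha(\{1\})=3$.

**Proposition 4.** *On the class of all instances, the saturating method with depth $k$ and menu $\Theta$ has worst-case ratio exactly*

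$$1+\frac1{\min\{k+1,\ \alpha(\Theta)\}}.$$

*No fixed-order scheme with the same $k$ and $\Theta$ and with $r=0$ has a smaller ratio. As $\varepsilon\to0$, the smallest menu with $\alpha(\Theta)\ge1/\varepsilon$ has $(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ levels.*

*Proof.* If $E>0$, Lemma 2 gives

$$Z\ge E/\theta+c_pb_p\theta+k\max\{0,E-\Delta\}.$$

If $\theta\in\Theta$, then $\Delta=0$ and $Z\ge(k+1)E$. Otherwise $c_pb_p\theta=\mu\Delta$ with $\mu=\theta/(\theta^+-\theta)$, and

$$Z\ge\big(1/\theta+\min\{\mu,k\}\big)E\ge\min\{\alpha(\Theta),k+1\}\,E.$$

For the lower bound, we may again assume that the scheme has a finite ratio. The analysis of the first instance in Prop. 3 holds for every menu. With $\varphi=1$ it gives $1+1/(k+1)$.

Next fix $\theta\in(0,1)\setminus\Theta$ and use the same construction with $u=0$, $m=1$ and $\varphi=1-\theta/\theta^+$. If $J$ contains the decoy, then (5) applies and tends to $w+\varphi\theta$ as $\eta\to0$.

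Otherwise, since $r=0$, the decoy is unused after Step 3. The main supplier must then have been guessed at a level of at least $R>\theta$, hence of at least $\theta^+$. By (P) applied to the free suppliers, Step 4 reduces its flow by an arbitrarily small amount if the padding is fine enough. In the limit, the cost is at least

$$w+(1-\varphi)(\theta^+-\theta)=w+\varphi\theta,$$

where the equality follows from the choice of $\varphi$. By (4), the ratio is at least $1+\varphi\theta/w$. As $w/(\varphi\theta)=1/\theta+\theta/(\theta^+-\theta)$, the first two statements follow.

It remains to count levels. Let $\Theta$ consist of the numbers $(1+\varepsilon)^{-l}$ for $l=0,\dots,\lceil\ln(1/\varepsilon)/\ln(1+\varepsilon)\rceil$. Every $\theta$ then satisfies $\theta\le\varepsilon$ or $\theta^+\le(1+\varepsilon)\theta$, so $\alpha(\Theta)\ge1/\varepsilon$.

Conversely, suppose that $\alpha(\Theta)\ge1/\varepsilon$, and put $A=\ln(1/\varepsilon)>1$ and $\varepsilon'=\varepsilon A/(A-1)$. For $\theta\ge A\varepsilon$, the definition of $\alpha$ gives $\theta^+\le(1+\varepsilon')\theta$. The intervals $[\lambda/(1+\varepsilon'),\lambda]$ with $\lambda\in\Theta$ thus cover $[A\varepsilon,1]$. Taking logarithms,

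$$|\Theta|\ge\frac{\ln(1/(A\varepsilon))}{\ln(1+\varepsilon')}=(1-o(1))\,\varepsilon^{-1}\ln(1/\varepsilon).\qquad\square$$

## 5 Computational effort

Görtz and Klose (2006) found the quadratic running time of their 3/2-approximation algorithms too high for the gain in quality. We now ask whether equally good solutions can be found faster. Throughout this section, $k=1$ and $\Theta=\{1\}$.

The lower bound concerns algebraic computation trees, which use arithmetic operations, square roots and comparisons, but have no rounding operation. Ben-Or (1983) proved that a tree deciding membership in a subset of $\mathbb R^m$ with $N$ connected components has depth at least $\kappa_1\log N-\kappa_2m$, for absolute constants $\kappa_1,\kappa_2>0$. A quadratic bound for solving knapsack problems exactly is a classical consequence. The proof below adapts the standard lower bound for computing integer parts and shows that the heuristics already incur this cost.

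**Proposition 5.** *An algebraic computation tree that computes, for every instance with $n$ suppliers, a value $V$ with $Z\le V\le\max\{Z^W_1,Z^S_1\}$ has depth $\Omega(n^2)$. This holds even for the min-KP.*

*Proof.* Put $\ell=\lfloor n/2\rfloor$, $m=n-\ell-1$, $U=2^\ell$ and $D=2U$. All unit costs are zero. Suppliers $j=1,\dots,\ell+1$ have capacities $U/2,U/4,\dots,2,1,1$ and charges $f_j=b_j(1+j/(4nU))$. Their capacities sum to $U$, and their charges exceed their capacities by at most $1/4$ in total.

For $v\in(0,U)^m$, add $m$ suppliers with capacities $D-v_i$ and charges $8U-v_i$. These come last in the scan, and they are exactly the big suppliers. Let $d=\min_i(\lceil v_i\rceil-v_i)$.

A feasible solution needs a big supplier. If it uses two, it costs more than $14U$. If it uses only the $i$-th, it needs further integer capacity of at least $\lceil v_i\rceil$. Hence $Z\ge8U+d$.

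When the $i$-th big supplier is waived or saturated, it ships its full capacity, and the scan reaches supplier 1 with remaining demand $v_i$. By induction, the remaining demand after supplier $j\le\ell$ lies in $(0,b_j]$. The small suppliers among the first $\ell$ therefore ship $\lceil v_i\rceil-1$, and supplier $\ell+1$ completes a trial solution. Thus

$$8U+d\le V\le8U+d+\tfrac14.$$

With $O(n)$ further operations, the tree decides membership in $\{v\in(0,U)^m:V>8U+\frac12\}$. This set contains the $U^m$ points whose coordinates all have fractional part $1/4$, and it contains no point with an integer coordinate. It has at least $2^{\ell m}$ components, and Ben-Or's theorem applies. □

The capacities in this proof differ by an exponential factor. For the saturating method, a large spread is necessary. The next proof uses a halving argument that is folklore in programming contests, for example in solutions to Codeforces problem 702F.

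**Proposition 6.** *Let $L=1+\lceil\log_2(b_{\max}/b_{\min})\rceil$. The value $Z^S_1$ and a solution attaining it can be computed with $O(Ln\log^2n)$ arithmetic operations and comparisons.*

*Proof.* Sort the suppliers and run the scan once. Put $\tau_0=0$ and $\tau_l=2^{l-1}b_{\min}$ for $l=1,\dots,L$. At level $l$, call $j$ *light* if $b_j\le\tau_l$ and *heavy* otherwise. Let $P_j$ and $Q_j$ be the sums of $b_i$ and of $C_i$ over the light suppliers $i<j$.

For each level, build a balanced binary tree on the sorted list. Every node stores, for the heavy suppliers in its range, the minimum of $P_j+b_j$ and the lower envelope of the lines

$$y\mapsto Q_j+f_j+c_j(y-P_j).\tag{6}$$

Merging envelopes from the leaves upward takes $O(n\log n)$ operations per level.

Suppose that a scan of an interval of the list reaches position $i$ with remaining demand $R>0$. Take the largest $l$ with $\tau_l<R$, and put $y=R+P_i$. Let $t\ge i$ be the first position in the interval that is either light with $y-P_{t+1}\le\tau_l$, or heavy with $P_t+b_t<y$. Binary search and the stored minima find $t$, or show that it does not exist, in $O(\log n)$ operations.

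Up to $t$, or to the end of the interval if there is no $t$, the remaining demand on reaching $j$ is $y-P_j>\tau_l$. Before $t$, light suppliers are therefore small and heavy suppliers are big. The trial costs of the latter are the values (6) plus a known constant. The stored envelopes give their minimum in $O(\log^2n)$ operations.

Supplier $t$ is small and leaves a demand of at most $\tau_l$. For light $t$ this holds by definition. For heavy $t$ we have $1\le l<L$, so it follows from $R\le2\tau_l$ and $b_t>\tau_l$. The scan thus resumes at a lower level, and an interval takes at most $L+1$ such rounds.

Each rerun of the saturating method scans two intervals, one on either side of the guessed supplier. All reruns together take $O(Ln\log^2n)$ operations. The best one is then repeated explicitly to recover its solution. □

## 6 Conclusions

The two ways of using a guessed supplier have different worst-case behavior. Waiving fixed charges gives an approximation scheme. Saturating suppliers reaches the ratio 4/3 with two guesses and stays there. No fixed sorting rule does better, even with optimal completion of the greedy prefix and a constant number of exchanges. Without exchanges, a fixed-order scheme needs about $\varepsilon^{-1}\ln(1/\varepsilon)$ flow levels to reach the ratio $1+\varepsilon$. The quadratic running time for one guess is optimal for algebraic computation trees, while the saturating method becomes near-linear if the capacities differ by a polynomial factor.

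The lower bounds of Sect. 4 do not cover randomized or instance-dependent sorting rules. Nor do they cover clean-up steps that may discard an unbounded number of suppliers, such as those of Csirik et al. (1991) and Güntzer and Jungnickel (2000). The exact ratios of such variants are not determined here.
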